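# Minimax variable selection for the single-index model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how weak the relevant covariates of a single-index model can be before exact selection becomes impossible. The strength of a covariate is the explained variance lost by deleting it. Suppose that $k$ of $p$ covariates are relevant, that there are $2n$ observations, and that the unknown link has Hölder smoothness $\beta>1$. Put $N=n/\log(np)$, and let $p/k$ be at least a power of $n$. For sub-Gaussian covariates with a known regular density, which may be asymmetric and dependent, the minimax threshold has order $\min\{k,(N/k)^{1/\beta}\}/N$ for $N^{1/(2\beta+1)}\le k\le N$. It therefore rises with $k$ and then falls. Its peak, $N^{-\beta/(\beta+1)}$, is the rate of bivariate nonparametric regression. If $\beta\le2$, one selector succeeds at this level without knowing $k$ or the density.

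The rising part also holds for nondegenerate discrete covariates, but the falling part does not. If two binary covariates are added to a normal design and $p$ is polynomial in $n$, the threshold stays at its peak, up to logarithms, for $n^{1/(\beta+1)}\le k\le n^{\beta/(\beta+1)}$. The selectors use exhaustive search.

*Some key words:* Discrete covariate; High-dimensional regression; Minimax rate; Separation; Single-index model; Variable selection.

## 1. INTRODUCTION

Let a response $Y$ be related to covariates $X=(x_1,\ldots,x_p)^\top$ through
$$Y=f(X)+\varepsilon,\qquad f(X)=g(X^\top\theta),\tag{1}$$
with $E(\varepsilon\mid X)=0$. Neither the link $g$ nor the unit vector $\theta$ is known. For fixed $p$, the estimation of $\theta$ is well understood (Härdle & Stoker, 1989; Härdle et al., 1993; Xia et al., 2002).

Naik & Tsai (2001) selected variables in (1) under elliptical symmetry. To allow asymmetric and discrete covariates, Kong & Xia (2007) proposed separated crossvalidation. It takes one covariate out of the index, makes it a second argument of the link, and checks whether prediction improves. They proved consistency for a fixed model. Their expansions show that a redundant continuous covariate raises the crossvalidation score by an amount of order $n^{-2/3}$, the cost of bivariate smoothing. This implicit penalty looks large, because in linear regression covariates that each explain a variance of order $(\log p)/n$ can be selected (Wainwright, 2009). Consistency for a fixed model does not tell us whether such a penalty is wasteful or unavoidable.

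Later theory leaves this question open. For normal covariates, Neykov, Lin & Liu (2016) and Neykov, Liu & Cai (2016) recover $k$ coefficients of comparable size from order $k\log p$ observations, assuming that the link produces a first-order signal bounded away from zero. Scarlett & Cevher (2017) obtain limits for known observation models, and Chen et al. (2026) study computational limits under normality. For general designs, Alquier & Biau (2013) estimate $f$ with squared error of order $k\log(np)/n$ plus a univariate nonparametric term; see also Radchenko (2015). Such a bound only permits the selection of covariates that are stronger than the entire estimation error. Comminges & Dalalyan (2012) give tight conditions for selection in the fully nonparametric model, where the sample size must be exponential in $k$.

We find the minimax threshold for (1) over links of smoothness $\beta>1$, in the range of $k$ and $p$ given in the summary. It agrees with neither the linear rate nor, in general, the estimation rate. Up to about $n^{1/(\beta+1)}$ relevant covariates, selection is as hard as estimation for every nondegenerate sub-Gaussian design, and the threshold is $k$ times the linear one. Beyond that point the threshold decreases if the covariates have a known regular density, although estimation keeps getting harder. Two binary covariates are enough to prevent the decrease.

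For $\beta=2$ and $p$ polynomial in $n$, the largest threshold is $n^{-2/3}$ up to a logarithm. Thus, if the number of relevant covariates is unrestricted, no method can improve on the power of $n$ paid by the separated model. We attain the bounds by a form of separation, but not by the algorithm of Kong & Xia (2007).

## 2. CONTRIBUTIONS AND CANDIDATE MODELS

We observe $2n$ independent copies of $(X,Y)$, with $n\ge2$. Let $Q$ be the law of $X$, $\|\cdot\|$ the norm of $L^2(Q)$ and $|\cdot|$ the Euclidean norm. Write $E_j$ and $\mathrm{var}_j$ for the conditional mean and variance given all covariates except $x_j$. Put $\alpha_0=\{j:\theta_j\ne0\}$, and let $k$ be its cardinality. The contribution of $x_j$ and the smallest relevant contribution are
$$\Delta_j=\|f-E_jf\|^2,\qquad \Delta=\min_{j\in\alpha_0}\Delta_j .$$
Thus $\Delta_j$ is the increase in the best mean squared prediction error when $x_j$ is deleted. This measure is standard (Comminges & Dalalyan, 2012; Williamson et al., 2021), and applies equally to discrete and continuous covariates.

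The link belongs to the Hölder ball $\mathcal H$ of smoothness $\beta>1$ and radius $H$ defined in the Appendix. For a given $Q$ and independent $N(0,\sigma^2)$ errors, define the minimax threshold $\Delta^*(k)$ as the infimum of those $t>0$ for which some selector $\hat\alpha$ has $\mathrm{pr}(\hat\alpha\ne\alpha_0)\le1/4$ in every model with $g\in\mathcal H$, exactly $k$ relevant covariates and $\Delta\ge t$. The selector in this definition may depend on $Q$ and $k$.

Put $L=\log(np)$ and $N=n/L$, and suppose that $N\ge1$. Define
$$\rho(k)=\frac{\min\{k,(N/k)^{1/\beta}\}}{N},\qquad k_0=N^{1/(2\beta+1)},\qquad k_*=N^{1/(\beta+1)}.\tag{2}$$
The function $\rho$ increases up to $k_*$ and decreases afterwards. Its maximum is $\rho_*=k_*/N=N^{-\beta/(\beta+1)}$.

Constants $c,C,M,A_1,\ldots,A_5$ are positive. They depend only on $\beta,H,\sigma$, the constant $\Lambda$ in the Appendix, and any quantities declared fixed in a statement. The values of $c$ and $C$ may change between occurrences.

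We work with finite families of candidates. Let $R=(3\Lambda L)^{1/2}$. For each integer $m\ge k_0$, choose a smallest $m^{-\beta}$-net $\mathcal G_m\subset\mathcal H$ for the supremum norm on $[-R,R]$. For each set of at most $m$ coordinates, choose a smallest $n^{-1}$-net of the unit sphere in those coordinates, and let $\Theta_m$ be the union of these nets. The family $\mathcal F_m$ consists of the pairs $(G,\eta)\in\mathcal G_m\times\Theta_m$, written as functions $\phi(X)=G(X^\top\eta)$. By the usual entropy bounds (van der Vaart & Wellner, 1996, Theorem 2.7.1),
$$\log\mathrm{card}(\mathcal G_m)\le\log\mathrm{card}(\mathcal F_m)\le CmL.\tag{3}$$

## 3. A LOWER BOUND FOR ALL SELECTORS

The first result applies to each sub-Gaussian design in which every covariate has conditional variance, given the others, bounded away from zero.

THEOREM 1. *Let $Q$ satisfy Assumptions* A2 *and* A3 *in the Appendix, and fix $\zeta>0$. If $n\ge C$, $1\le k\le N$ and $p\ge kn^\zeta$, then $\Delta^*(k)\ge c\rho(k)$.*

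A regression function of squared size much below $k/N$ carries too little information to identify one of $\binom pk$ subsets. In a linear model with independent covariates, this variance is shared among the $k$ covariates, so the weakest contributes at most $1/N$. With a link of frequency $J$, each covariate can contribute a fraction $\min(1,J^2/k)$ of it. Smoothness allows $J^2$ to be as large as $(N/k)^{1/\beta}$, which gives (2). Our proof combines cosines with Fano's inequality, as Comminges & Dalalyan (2012) did for the nonparametric model.

The departure from the linear rate is not confined to oscillating links. The proof also shows that, for standard normal covariates and $k\le k_*$, the threshold over increasing links in $\mathcal H$ is at least $ck^{1/2}/N$.

## 4. SELECTION BY SEPARATED TESTS

Divide the sample into two halves. Let $\langle\cdot,\cdot\rangle_{\rm I}$ and $\langle\cdot,\cdot\rangle_{\rm II}$ denote averages of products over the two halves, with associated norms $\|\cdot\|_{\rm I}$ and $\|\cdot\|_{\rm II}$. The following procedure does not use $k$.

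*Step* 1. Let $(\hat f,\hat m)$ minimize $\|Y-\phi\|_{\rm I}^2+A_1m/N$ over integers $m\ge k_0$ and $\phi\in\mathcal F_m$. Now set $m=2\hat m$, and define the plausible set
$$\mathcal P=\{\phi\in\mathcal F_m:\|\phi-\hat f\|_{\rm I}^2\le A_2m/N\}.$$
Let $\mathcal P_j$ consist of its members with $\eta_j=0$.

*Step* 2. Select every $j$ for which $\mathcal P_j$ is empty. If $m\le A_3k_*$, stop.

*Step* 3. For each remaining $j$, choose $\phi_\circ=G_\circ(X^\top\eta_\circ)\in\mathcal P_j$ by a fixed rule, and put $w=G_\circ'(X^\top\eta_\circ)$. Use one of the following tests.

(a) If the density $q$ of $X$ is known, put $S_j=-\partial\log q/\partial x_j$. Select $j$ when
$$|\langle wS_j,Y\rangle_{\rm II}|>A_4N^{-1/2}\|w\|_{\rm II}.$$

(b) Otherwise, put $\tau=m^{1/4}N^{-1/2}$. For $\phi=G(X^\top\eta)$, let $b(\phi)=\eta_j\,\mathrm{sign}(\eta^\top\eta_\circ)$, with $\mathrm{sign}(0)=1$. Define
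$$\mathcal P_j^\pm=\{\phi\in\mathcal P:\pm b(\phi)\|w\|_{\rm II}\ge A_5\tau\}.$$
For each sign with $\mathcal P_j^\pm$ nonempty, choose $\gamma\in\mathbb R^n$ with $\|\gamma\|_{\rm II}\le1$ to maximize the margin
$$\min_{\phi\in\mathcal P_j^\pm}\langle\gamma,\phi\rangle_{\rm II}-\max_{\phi\in\mathcal P_j}\langle\gamma,\phi\rangle_{\rm II}.\tag{4}$$
Select $j$ if, for either sign,
$$\langle\gamma,Y\rangle_{\rm II}-\max_{\phi\in\mathcal P_j}\langle\gamma,\phi\rangle_{\rm II}>A_4\tau.\tag{5}$$

Step 2 finds the covariates whose contributions exceed the estimation error. Step 3 deals with weaker ones. Many weak covariates together force $g'(X^\top\theta)$ to be large enough to be estimated with small relative error. It can even be estimated from a candidate that omits $x_j$. The resulting weight $w$ is separated from $x_j$, so the weighted average derivative $E(wS_jY)=E(w\,\partial f/\partial x_j)$ vanishes exactly when $x_j$ is redundant.

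Test (a) uses the identity behind average derivative estimation (Härdle & Stoker, 1989), and a known covariate law as in Candès et al. (2018). Test (b) is a test between convex hulls (Goldenshluger et al., 2015). As in Hirshberg & Wager (2021), its analysis requires only that good weights exist. Preparing coordinatewise tests on one half of the data also appears in Ndaoud & Tsybakov (2020) and Lundborg et al. (2024).

We call a density regular if it satisfies Assumption A4.

THEOREM 2. *Suppose that Assumptions* A1 *and* A2 *hold and $k\le N$. For suitable $A_1,\ldots,A_5$ and $M$, the procedure returns $\alpha_0$ with probability at least $1-C/n$ in each of the following cases.*

(i) *$k\le k_*$ and $\Delta\ge M\max(k,k_0)/N$. No further condition on $Q$, and no knowledge of it, is needed.*

(ii) *$k>k_*$, Assumption* A4 *holds, test* (a) *is used and $\Delta\ge M\rho(k)$.*

(iii) *$k>k_*$, Assumption* A4 *holds, test* (b) *is used and $\Delta\ge M\max\{\rho(k),k^{1/2}/N\}$.*

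Assumption A4 implies Assumption A3, so Theorems 1 and 2 combine as follows.

COROLLARY 1. *Let $Q$ satisfy Assumption* A2*, fix $\zeta>0$, and suppose that $n\ge C$ and $p\ge kn^\zeta$. Then*
$$c\rho(k)\le\Delta^*(k)\le C\rho(k)$$
*for $k_0\le k\le k_*$ under Assumption* A3*, and for $k_0\le k\le N$ under Assumption* A4*. In these cases, if $k\le N^{2/(\beta+2)}$, the upper bound is attained without knowing $Q$.*

Contributions cannot all be large when there are very many relevant covariates. This removes the need for a sparsity assumption.

COROLLARY 2. *Under Assumptions* A1*,* A2 *and* A4*, suppose that $\Delta\ge MN^{-\beta/(\beta+1)}$, with $k$ unknown and unrestricted. The procedure with test* (a) *returns $\alpha_0$ with probability at least $1-C/n$. If $\beta\le2$, so does the procedure with test* (b)*. If $n\ge C$ and $p\ge k_*n^\zeta$ for a fixed $\zeta>0$, no selector can lower this level by more than a constant factor.*

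## 5. BINARY COVARIATES

Kong & Xia (2007) treated discrete and continuous covariates with different smoothers. The distinction also affects what any method can achieve.

THEOREM 3. *Fix $d\ge2$. Let $x_1,\ldots,x_d$ be independent $\mathrm{Ber}(1/2)$ variables, independent of $Z=(x_{d+1},\ldots,x_p)^\top$, and let $n\ge C$.*

(i) *If $Z$ is standard normal and $n^{1/(\beta+1)}\le k\le\min\{n^{\beta/(\beta+1)},p-d+1\}$, then*
$$\Delta^*(k)\ge c(n\log n)^{-\beta/(\beta+1)}.$$

(ii) *If $X$ satisfies Assumption* A2*, $Z$ satisfies Assumption* A4 *and $k_*\le k\le N$, then*
$$\Delta^*(k)\le M(\log n)^{2\beta}N^{-\beta/(\beta+1)}.$$

A binary covariate shifts the index by one fixed amount, which may be a period of the dominant part of the link. The covariate then acts only through a small, rapidly varying part, and to see that part we must know the index accurately. The continuous covariates may determine the index only to within $(n\Delta)^{-1/2}$. A component of squared size $\Delta$ can vary on the scale $\Delta^{1/(2\beta)}$. The two scales meet at $\Delta=n^{-\beta/(\beta+1)}$.

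Table 1 illustrates the results for $\beta=2$.

Table 1. *Orders of the threshold, ignoring logarithms, for $\beta=2$ and $p=n^2$*

| | $k=n^{1/5}$ | $k=n^{1/3}$ | $k=n^{1/2}$ | $k=n^{2/3}$ |
|---|---|---|---|---|
| Linear model, normal design | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| Model (1), known regular density | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-3/4}$ | $n^{-5/6}$ |
| Model (1), normal design plus two binary covariates | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| Upper bound implied by estimation error | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-1/3}$ |

## 6. REMAINING QUESTIONS

For $k<k_0$, our bounds only place the threshold between constant multiples of $k/N$ and $k_0/N$. For $k>N^{2/(\beta+2)}$, we do not know the exact cost of an unknown density. For $k>k_*$, we have not treated designs with many discrete covariates. The selectors use $\beta$ and the constants in the assumptions, and we make no claim of computational efficiency. Periodic links like those in our lower bounds are known to raise computational obstacles (Song et al., 2021).

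## APPENDIX

### *Assumptions and proofs*

Let $\beta_0\ge1$ be the largest integer strictly below $\beta$, and let $\Lambda\ge1$.

*Assumption* A1. The link lies in $\mathcal H$, the set of functions on $\mathbb R$ with $|g^{(i)}|\le H$ for $0\le i\le\beta_0$ and $|g^{(\beta_0)}(u)-g^{(\beta_0)}(v)|\le H|u-v|^{\beta-\beta_0}$.

*Assumption* A2. For every unit vector $e$, $E\exp\{(e^\top X)^2/\Lambda\}\le2$. For every real $t$, $E\{\exp(t\varepsilon)\mid X\}\le\exp(\sigma^2t^2/2)$.

*Assumption* A3. For every $j$, $\mathrm{var}_j(x_j)\ge1/\Lambda$ almost surely.

*Assumption* A4. The covariates have a positive, continuously differentiable density $q$, and $\log q(x)+\Lambda|x|^2/2$ is convex. Each conditional law of one covariate given the others satisfies a logarithmic Sobolev inequality with constant $\Lambda$.

Assumptions A2 and A4 hold for centred normal covariates whose covariance has eigenvalues bounded away from zero and infinity. More generally, they hold for centred densities $\exp(-V)$ when the Hessian of $V$ has eigenvalues bounded in the same way (Bakry et al., 2014). They also hold for any sub-Gaussian vector with bounded coordinates plus independent normal noise of fixed variance; the logarithmic Sobolev inequality then follows from Bardet et al. (2018). Symmetry, independence and unimodality are not required.

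We use only two standard consequences of the logarithmic Sobolev inequality. The first is
$$\|F-E_jF\|^2\le\Lambda\|\partial_jF\|^2.\tag{A1}$$
The second is that, if $|\partial_jF|\le B$, then $F-E_jF$ is sub-Gaussian under $E_j$ with variance factor $\Lambda B^2$.

With $S=-\nabla\log q$, convexity gives, for unit $e$ and real $t$,
$$q(x+te)\ge q(x)\exp\{-te^\top S(x)-\Lambda t^2/2\}.\tag{A2}$$
Integration over $x$ shows that $e^\top S$ is sub-Gaussian with variance factor $\Lambda$. Integration over $x_j$ alone shows the same for $S_j$ under $E_j$. Integration by parts gives $E_j(S_jF)=E_j(\partial_jF)$ when $\partial_jF$ is bounded. In particular $E_j\{S_j(x_j-E_jx_j)\}=1$, so Assumption A4 implies Assumption A3.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $E|W|^l\le l!\,v^2B^{l-2}$ for all integers $l\ge2$, then, with probability at least $1-2e^{-x}$, the average of $n$ independent copies of $W$ is within
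$$C\{v(x/n)^{1/2}+Bx/n\}\tag{A3}$$
of $EW$.

The first lemma is a weighted inequality of Landau–Kolmogorov type, with constants free of the dimension.

LEMMA A1. *Suppose that Assumption* A4 *holds. Let $e$ be a unit vector and let $F$ be bounded. Suppose that each function $z\mapsto F(x+ze)$ has $\beta_0$ bounded derivatives, the last being Hölder with exponent $\beta-\beta_0$ and constant $B$. For $1\le i\le\beta_0$ and $0<t\le1$,*
$$\|\partial_e^iF\|\le C\left[t^{-i}\|F\|+Bt^{\beta-i}+\sup|\partial_e^iF|\exp\{-1/(4\Lambda t^2)\}\right].\tag{A4}$$
*If $F$ is the difference of two functions of the form* (1) *with links in $\mathcal H$, then*
$$\|\partial_e^iF\|\le C\|F\|^{1-i/\beta},\qquad\|\nabla F\|\le C\|F\|^{1-1/\beta}.\tag{A5}$$

*Proof.* On $[0,t]$, the function $F(x+ze)$ is within $Bt^\beta$ of its Taylor polynomial of degree $\beta_0$. Equivalence of norms on polynomials, followed by rescaling, gives
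$$\{\partial_e^iF(x)\}^2\le Ct^{-2i-1}\int_0^tF(x+ze)^2\,dz+CB^2t^{2\beta-2i}.$$
If $|e^\top S(x)|\le1/t$, then (A2) gives $q(x)\le\exp(1+\Lambda/2)\,q(x+ze)$ for $0\le z\le t$. Multiplying the display by $q(x)$ and integrating over this set produces the first two terms of (A4). The complementary set has probability at most $2\exp\{-1/(2\Lambda t^2)\}$, which produces the third.

For (A5), take $B=2H$ and $t=\{\|F\|/(2H)\}^{1/\beta}$, and note that the exponential in (A4) is at most $Ct^\beta$. The gradient of $F$ lies in the span of the two index vectors, so at most two directions are needed to bound it. $\square$

LEMMA A2. *Suppose that Assumptions* A1 *and* A2 *hold and $k\le N$. Put $k'=\lceil\max(k,k_0)\rceil$. For every $m\ge k'$ there is a nonrandom $f_m\in\mathcal F_m$, with index supported in $\alpha_0$, such that the following statements hold together with probability at least $1-C/n$, provided that $A_1$ is large enough. In each of the norms $\|\cdot\|$, $\|\cdot\|_{\rm I}$ and $\|\cdot\|_{\rm II}$,*
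$$\|f_m-f\|\le m^{-\beta}+Cn^{-1/2}.\tag{A6}$$
*For all $m\ge k_0$ and $\phi\in\mathcal F_m$,*
$$\|\phi-f\|^2\le2\|\phi-f\|_{\rm I}^2+Cm/N.\tag{A7}$$
*Finally, for a constant $C_1\ge1$,*
$$\|\hat f-f\|_{\rm I}^2+\|\hat f-f\|^2+\hat m/N\le C_1k'/N.\tag{A8}$$

*Proof.* Choose $G\in\mathcal G_m$ within $m^{-\beta}$ of $g$ on $[-R,R]$, and $\eta\in\Theta_m$ supported in $\alpha_0$ with $|\eta-\theta|\le1/n$. Let $f_m=G(X^\top\eta)$. Outside a set of $Q$-probability at most $4n^{-3}$, both $|X^\top\theta|$ and $\max_j|x_j|$ are at most $R$. There,
$$|f_m-f|\le m^{-\beta}+HRk^{1/2}/n\le m^{-\beta}+Cn^{-1/2}.$$
The exceptional set does not depend on $m$, and $|f_m-f|\le2H$ everywhere. This proves (A6). Its right side is at most $C(m/N)^{1/2}$ for $m\ge k_0$, and at most $CN^{-1/2}$ for $m\ge k_*$.

Apply (A3) to $W=(\phi-f)^2$, with $v=2H\|\phi-f\|$, $B=4H^2$ and $x=CmL$. By (3), a union bound over $\phi$ and $m$ gives (A7). The same union bound, applied to the conditionally sub-Gaussian errors, gives
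$$|\langle\varepsilon,\phi-f\rangle_{\rm I}|\le C\|\phi-f\|_{\rm I}(m/N)^{1/2}.$$
Comparing $(\hat f,\hat m)$ with $(f_{k'},k')$ in Step 1, we obtain
$$\|\hat f-f\|_{\rm I}^2+A_1\hat m/N\le\tfrac12\|\hat f-f\|_{\rm I}^2+C\hat m/N+(A_1+C)k'/N,$$
where $C$ does not depend on $A_1$. Take $A_1\ge C+1$ and use (A7). $\square$

*Proof of Theorem* 1. For a small constant $c_0\le1$, put
$$J=(N/k)^{1/(2\beta)}\ge1,\qquad a=c_0J^{-\beta}=c_0(k/N)^{1/2},\qquad\omega=c_0\min(1,Jk^{-1/2}).$$
For each set $\alpha$ of size $k$, let $U_\alpha=\omega\sum_{i\in\alpha}x_i+t_\alpha$, where $t_\alpha\in\{0,\pi/2\}$ is chosen so that $E\sin^2U_\alpha\ge1/2$. Set $f_\alpha=a\cos U_\alpha$. This has the form (1), with support $\alpha$ and link $a\cos(\omega k^{1/2}u+t_\alpha)$. Since $\omega k^{1/2}\le J$, the link belongs to $\mathcal H$ if $c_0\le H/2$.

Fix $j\in\alpha$, and put $z=x_j-E_jx_j$ and $V=U_\alpha-\omega z$. Then $V$ does not depend on $x_j$, and
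$$|\cos U_\alpha-\cos V+\omega z\sin V|\le\omega^2z^2/2 .$$
The operator $I-E_j$ is a contraction that annihilates $\cos V$ and fixes $z\sin V$. By Assumption A3,
$$\frac{\Delta_j^{1/2}}a\ge\omega\|z\sin V\|-\frac{\omega^2}2\|z^2\|\ge\omega\Lambda^{-1/2}\bigl(2^{-1/2}-\omega\|z\|\bigr)-\frac{\omega^2}2\|z^2\|.$$
Assumption A2 bounds the moments of $z$. For small $c_0$, it follows that $\Delta_j\ge ca^2\omega^2=cc_0^4\rho(k)$.

The Kullback–Leibler divergence of the sample under $f_\alpha$ from the sample under $f=0$ is at most $na^2/\sigma^2=c_0^2kL/\sigma^2$. Since $k\le n$ and $p/k\ge n^\zeta$,
$$\log\binom pk\ge k\log(p/k)\ge kL/(1+2/\zeta).$$
For small $c_0$ and large $n$, Fano's inequality (Tsybakov, 2009, Ch. 2) shows that every selector has average error probability at least $1/2$ over these models.

For the remark on increasing links, let $X$ be standard normal and $k\le k_*$, so that $k^{1/2}\le J$. Use $f_\alpha=a\Phi(\sum_{i\in\alpha}x_i)$, where $\Phi$ is the normal distribution function. The event $|\sum_{i\in\alpha\setminus\{j\}}x_i|\le1$ has probability at least $ck^{-1/2}$, and on it $\mathrm{var}_j(f_\alpha)\ge ca^2$. Hence $\Delta_j\ge ck^{1/2}/N$. The application of Fano's inequality is unchanged. $\square$

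*Proof of Theorem* 2. We choose $A_1,\ldots,A_5$ in order and $M$ last. No constant $c$ or $C$ depends on $M$. We use the conclusions of Lemma A2 throughout.

First, we show that $\hat m\ge k/2$. A function that does not depend on $x_j$ is at squared distance at least $\Delta_j$ from $f$. In case (i), (A8) therefore forces $\hat f$ to use every relevant covariate when $M$ is large. In the other cases $k'=k$, and (A5) and (A8) give
$$\|\nabla\hat f-\nabla f\|^2\le C(k/N)^{1-1/\beta}=Ck\rho(k).$$
By (A1), each relevant covariate omitted by $\hat f$ contributes at least $M\rho(k)/\Lambda$ to the left side. For large $M$, at most $k/2$ are omitted.

Consequently $k'\le m\le2C_1k'$. By (A6)–(A8), for large $A_2$,
$$f_m\in\mathcal P,\qquad\max_{\phi\in\mathcal P}\|\phi-f\|^2\le Ck'/N.\tag{A9}$$
If $j\notin\alpha_0$, then $f_m\in\mathcal P_j$. Step 2 thus selects no redundant covariate.

Take $A_3=4C_1$, so that in case (i) the procedure stops at Step 2. In any of the three cases, stopping implies $k'\le A_3k_*$, and the hypothesis on $\Delta$ then gives $\Delta\ge cMk'/N$. By (A9), $\mathcal P_j$ is empty for every $j\in\alpha_0$, and the output is correct. It remains to treat Step 3 when $k>k_*$.

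Next, we examine the weight $w$. Condition on the first half of the sample, and fix $j$ with $\mathcal P_j$ nonempty. Put $\nu_0=\|\nabla f\|=\|g'(X^\top\theta)\|$ and $\nu=\|w\|=\|\nabla\phi_\circ\|$. By (A1),
$$\theta_i^2\nu_0^2\ge\Delta/\Lambda\quad(i\in\alpha_0),\qquad\nu_0^2\ge k\Delta/\Lambda.\tag{A10}$$
By (A5) and (A9), every $\phi\in\mathcal P$ has $\|\nabla\phi-\nabla f\|^2\le Ck\rho(k)\le C\nu_0^2/M$. For large $M$, therefore,
$$\nu\ge\nu_0/2,\qquad\nu^2\ge cMm/N,\qquad\|\nabla\phi-\nabla\phi_\circ\|\le\nu/4\quad(\phi\in\mathcal P\cup\{f\}).\tag{A11}$$

If unit vectors $e_1,e_2$ satisfy $e_1^\top e_2\ge0$, then $(y_1-y_2)^2\le2|y_1e_1-y_2e_2|^2$ for all real $y_1,y_2$. Thus, for $\phi=G(X^\top\eta)$ in $\mathcal P\cup\{f\}$,
$$\|\mathrm{sign}(\eta^\top\eta_\circ)\,G'(X^\top\eta)-w\|\le\nu/2.$$
Define $\gamma_\circ=wS_j/\nu$. Since $w$ does not depend on $x_j$, integration by parts gives
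$$E(\gamma_\circ\phi)=E(w\,\partial_j\phi)/\nu=\lambda_\phi\,b(\phi)\,\nu,\qquad1/2\le\lambda_\phi\le3/2.\tag{A12}$$

We have $E(|w|/\nu)^l\le(H/\nu)^{l-2}$ for $l\ge2$. Also $E_j|S_j|^l$ and $E(|Y|^l\mid X)$ are at most $C^ll^{l/2}$. Hence (A3) applies to $w^2/\nu^2$ and $\gamma_\circ^2$ with $v=C/\nu$ and $B=C/\nu^2$. It applies to $\gamma_\circ Y$ with $v=C$ and $B=C/\nu$. Take $x=L$ and use $N\nu^2\ge cM$. With probability at least $1-C/(np)$,
$$\nu/2\le\|w\|_{\rm II}\le2\nu,\qquad\|\gamma_\circ\|_{\rm II}\le C_2,\qquad|\langle\gamma_\circ,Y\rangle_{\rm II}-E(\gamma_\circ f)|\le CN^{-1/2}.\tag{A13}$$

If $j\notin\alpha_0$, then $E(\gamma_\circ f)=0$, and test (a) does not select $j$ for large $A_4$. If $j\in\alpha_0$, then (A10)–(A12) give
$$|E(\gamma_\circ f)|\ge c\Delta^{1/2}\ge c(M/N)^{1/2},$$
and test (a) selects $j$ for large $M$. A union bound over $j$ proves (ii).

Finally, consider test (b). For $\phi\in\mathcal P$, write
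$$\phi-\phi_\circ=U+V,\qquad U=E_j(\phi-\phi_\circ),\qquad V=\phi-E_j\phi.$$
The function $U$ does not depend on $x_j$, is bounded by $2H$, and has $\|U\|^2\le Cm/N$ by (A9). Under $E_j$, the function $V$ is sub-Gaussian with variance factor $\Lambda H^2\eta_j^2$. Taking $E_j$ first, we obtain
$$E|\gamma_\circ U|^l\le l!\,(C/\nu)^l\,m/N,\qquad E|\gamma_\circ V|^l\le l!\,(C|\eta_j|)^l\nu^{2-l}.$$
Apply (A3) with $x=CmL$, and note that $E(\gamma_\circ\phi_\circ)=0$. With probability at least $1-C/(np)$, all $\phi\in\mathcal P$ satisfy
$$|\langle\gamma_\circ,\phi-\phi_\circ\rangle_{\rm II}-E(\gamma_\circ\phi)|\le\frac{Cm}{N\nu}+C|\eta_j|\left\{\Bigl(\frac mN\Bigr)^{1/2}+\frac m{N\nu}\right\}.\tag{A14}$$

In case (iii), $\Delta\ge cM\tau^2$, so $\nu^2\ge cMm\tau^2$ by (A10) and (A11). Since $m/N=m^{1/2}\tau^2$, the first term on the right of (A14) is at most $CM^{-1/2}\tau$. By (A11), the second is at most $CM^{-1/2}|\eta_j|\nu$. For large $M$, their sum is at most $\tau+|b(\phi)|\nu/4$. Together with (A12) and (A13), this yields
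$$|\langle\gamma_\circ,\phi-\phi_\circ\rangle_{\rm II}|\le\tau\quad(\phi\in\mathcal P_j),\qquad\pm\langle\gamma_\circ,\phi-\phi_\circ\rangle_{\rm II}\ge(A_5/8-1)\tau\quad(\phi\in\mathcal P_j^\pm).$$
The vector of values of $\pm\gamma_\circ/C_2$ is feasible in (4). The maximal margin is therefore at least $(A_5/8-2)\tau/C_2$.

The maximizers $\gamma$ do not depend on the responses in the second half. By Assumption A2 and (A6), for large $A_4$ both satisfy
$$|\langle\gamma,Y-f_m\rangle_{\rm II}|\le A_4N^{-1/2}\le A_4\tau$$
outside a further event of probability at most $C/(np)$. Choose $A_5$ so that the maximal margin exceeds $2A_4\tau$.

If $j\notin\alpha_0$, then $f_m\in\mathcal P_j$ and (5) fails. If $j\in\alpha_0$, then (A6) gives $\|f_m-E_jf_m\|\ge\Delta^{1/2}/2$. Since $\|\nabla f_m\|\le2\nu$, (A1) and (A13) imply
$$|b(f_m)|\,\|w\|_{\rm II}\ge c\Delta^{1/2}\ge A_5\tau$$
for large $M$. Hence $f_m$ lies in $\mathcal P_j^+$ or $\mathcal P_j^-$, and (5) holds for that sign. A union bound over $j$ proves (iii). $\square$

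*Proof of the corollaries.* Corollary 1 follows from Theorems 1 and 2, because $k^{1/2}/N\le\rho(k)$ when $k\le N^{2/(\beta+2)}$.

For Corollary 2, (A1) gives $k\Delta\le\Lambda H^2$. If $M\ge\Lambda H^2$, then $k\le1/\rho_*=k_*^\beta\le N$. Both $\rho(k)$ and $k_0/N$ are at most $\rho_*$, and so is $k^{1/2}/N$ when $\beta\le2$. Theorem 2 now applies. The lower bound is Theorem 1 with $k=\lfloor k_*\rfloor$. $\square$

*Proof of Theorem* 3(i). Let $J$ be the smallest element of $\mathbb Z+1/2$ exceeding $(n\log n)^{1/(2\beta+2)}$. For a small constant $c_0\le1$, put
$$a=c_0J^{-\beta},\qquad\delta=8(\log n)^{1/2}/J,\qquad r=\lfloor(k-1)/2\rfloor.$$
Then $ak^{1/2}\le c_0$, and $\delta\le1/2$ for large $n$.

For $\xi\in\{-1,1\}^r$, define $\eta_\xi\in\mathbb R^{p-d}$ as follows. For $i\le r$, coordinates $2i-1$ and $2i$ equal $(1+\delta\xi_i)/(2r)^{1/2}$ and $(1-\delta\xi_i)/(2r)^{1/2}$. If $k-1$ is odd, coordinate $k-1$ equals $(2r)^{-1/2}$. All other coordinates vanish. These vectors have a common squared length in $[1,2]$. With $u=Z^\top\eta_\xi$ and $j\in\{1,2\}$, set
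$$\begin{aligned}f_{j,\xi}&=ak^{1/2}\sin(u+2\pi x_j)+a\cos\{J(u+2\pi x_j)\}\\&=ak^{1/2}\sin u+a(-1)^{x_j}\cos(Ju).\end{aligned}$$
After normalization of the index, this is a model (1) with $k$ relevant covariates. Its link is in $\mathcal H$ for small $c_0$.

The contribution of $x_j$ is $a^2E\cos^2(Ju)\ge a^2/2$. For a relevant normal covariate, the contributions of the two terms add, because $(-1)^{x_j}$ is an independent sign. If its coefficient in $u$ is $t$, the first term contributes at least $a^2k(1-e^{-t^2})E\sin^2u\ge ca^2$. Thus $\Delta\ge c(n\log n)^{-\beta/(\beta+1)}$.

Let $P_j$ be the law of the sample under $f_{j,\xi}$ with $\xi$ uniform, and let $D=\{(Z_i,Y_i):i\le2n\}$. The law of $D$ is the same under $P_1$ and $P_2$. Let $P_0$ retain this law and make all binary covariates independent of $D$. Write $s_i=(-1)^{x_{i1}}$. For $j=1,2$, the divergence of $P_j$ from $P_0$ equals the mutual information $I(s;D)$ under $P_1$. If this tends to zero, then $P_1$ and $P_2$ approach each other in total variation. Since they have different sets of relevant covariates, the result will follow.

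Let $O_i$ comprise the triples $(s_l,Z_l,Y_l)$ with $l\ne i$. As $s_i$ is independent of $(Z_i,O_i)$, the chain rule gives
$$I(s;D)\le\sum_{i=1}^{2n}I(s_i;Y_i\mid Z_i,O_i).\tag{A15}$$
Let $\psi$ be the $N(0,\sigma^2)$ density, and define
$$\Psi_y(u,t)=\psi(y-ak^{1/2}\sin u-a\cos t)-\psi(y-ak^{1/2}\sin u+a\cos t).$$
Given $(Z_i,O_i)$ and $s_i=\pm1$, the densities $p_\pm$ of $Y_i$ are at least $c\exp\{-y^2/(2\sigma^2)-C|y|\}$. Their difference is the posterior mean of $\Psi_y(u,Ju)$ given $O_i$, where $u=Z_i^\top\eta_\xi$.

Let $\xi,\xi'$ be conditionally independent draws from this posterior, and put $u'=Z_i^\top\eta_{\xi'}$. Bounding Kullback–Leibler divergence by chi-squared divergence, we obtain
$$I(s_i;Y_i\mid Z_i,O_i)\le C\int E\{\Psi_y(u,Ju)\Psi_y(u',Ju')\}\exp\{y^2/(2\sigma^2)+C|y|\}\,dy.\tag{A16}$$
The vector $Z_i$ is independent of $(\xi,\xi')$. Let $\mathcal B$ be the event that $\xi$ and $\xi'$ differ in fewer than $r/4$ places.

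To bound $\mathrm{pr}(\mathcal B)$, regard $\xi$ as the true parameter and $\xi'$ as a randomized function of $O_i$. Compare with the law under which $O_i$ has regression function $\bar f=ak^{1/2}\sin(Z^\top E\eta_\xi)$ and is independent of $\xi$. Under that law, Hoeffding's inequality bounds the probability of $\mathcal B$ by $e^{-r/8}$. The function $f_{1,\xi}-\bar f$ is bounded and has squared norm at most $a^2(k\delta^2+1)$. The second moment of the likelihood ratio is therefore at most
$$\max_\xi\left[E\exp\{(f_{1,\xi}-\bar f)^2/\sigma^2\}\right]^{2n}\le\exp\{Cna^2(k\delta^2+1)\}\le\exp(Cc_0^2k).$$
The last step uses $na^2\delta^2\le64c_0^2$ and $na^2\le c_0^2n^{1/(\beta+1)}\le c_0^2k$. By the Cauchy–Schwarz inequality, $\mathrm{pr}(\mathcal B)\le e^{-r/32}$ for small $c_0$.

Outside $\mathcal B$, we have $|\eta_\xi-\eta_{\xi'}|^2\ge\delta^2$. The two vectors have equal lengths and a positive inner product. Hence, given $\xi,\xi'$ and $u'$, the variable $u$ is normal with variance at least $\delta^2/2$.

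The function $\Psi_y$ is entire and $2\pi$-periodic in each argument. When both imaginary parts are at most one in modulus, it is bounded by $B(y)=C\exp\{-y^2/(2\sigma^2)+C|y|\}$. Its Fourier coefficient at $(l_1,l_2)$ is thus at most $B(y)e^{-|l_1|-|l_2|}$ in modulus. The coefficient vanishes when $l_2=0$, because $\Psi_y(u,t+\pi)=-\Psi_y(u,t)$. Outside $\mathcal B$, it follows that
$$\begin{aligned}|E\{\Psi_y(u,Ju)\mid u',\xi,\xi'\}|&\le B(y)\sum_{l_1}\sum_{l_2\ne0}e^{-|l_1|-|l_2|}\exp\{-(l_1+l_2J)^2\delta^2/4\}\\&\le CB(y)(e^{-J/2}+n^{-4}),\end{aligned}$$
on splitting the sum at $|l_1|=J/2$.

The function $B(y)^2\exp\{y^2/(2\sigma^2)+C|y|\}$ is integrable. From (A15) and (A16),
$$I(s;D)\le Cn\bigl(e^{-r/32}+e^{-J/2}+n^{-4}\bigr)\to0,$$
uniformly over the permitted $k$ and $p$. $\square$

*Proof of Theorem* 3(ii). Suppose that $\Delta\ge M(\log n)^{2\beta}\rho_*$. Since $\Delta\le H^2$, taking $M$ large ensures that $k\ge k_*\ge2d$. Compute $\hat f$ as in Step 1, and form $\mathcal P$ with $m=k$. Lemma A2 again gives (A8) and (A9).

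On the stratum $(x_1,\ldots,x_d)=v$, write $f=g_v(Z^\top\bar\theta)$, where $\bar\theta$ is a unit vector common to all strata. Each $g_v$ is obtained from $g$ by a shift and a contraction of its argument, so $g_v\in\mathcal H$. Write each candidate in the same way, as $G_v(Z^\top\bar\eta)$. Lemma A1 holds for derivatives in $Z$, on applying it within strata and averaging.

For a continuous covariate, select $j$ if $\mathcal P_j$ is empty, and otherwise use test (a) with $w=G_{\circ,v}'(Z^\top\bar\eta_\circ)$. We now have $\nu_0^2=\|\nabla_Zf\|^2\ge k\Delta/(2\Lambda)$ and $\Delta\ge M\rho(k)$. The derivation of (A10)–(A13) applies with $\bar\theta$, $\bar\eta$ and $\nabla_Z$ in place of $\theta$, $\eta$ and $\nabla$. All continuous covariates are therefore classified correctly with probability at least $1-C/n$.

For the binary covariates we need the accuracy of the index. Let $\bar\eta$ now be the direction of $\hat f$, and put $h=k_*^{-1/2}$, so that $h^{2\beta}=\rho_*$. Let $\delta$ be the distance from $\bar\theta$ to the line through $\bar\eta$. Suppose that $\delta>h(4\Lambda\log n)^{1/2}$. Choose a unit vector $e$ orthogonal to $\bar\eta$ with $e^\top\bar\theta=\delta$. Apply (A4) to $F=f-\hat f$, with $i=1$, $B=H\delta^\beta$ and $t=h/\delta$. Dividing by $\delta$ gives
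$$\nu_0\le C\{h^{-1}(k/N)^{1/2}+h^{\beta-1}+n^{-1}\}\le C(k\rho_*)^{1/2},$$
which is impossible for large $M$. Thus $\delta\le Ch(\log n)^{1/2}$. After reflecting $\bar\theta$ and the $g_v$ if necessary, Assumption A2 gives
$$|Z^\top(\bar\eta-\bar\theta)|\le t_1=Ch\log n$$
outside a set of probability at most $n^{-2}$.

Fix $j\le d$. For strata $v,v'$ that differ only in coordinate $j$, put $K=(g_{v'}-g_v)/2\in\mathcal H$. For $G\in\mathcal G_{\lceil k_*\rceil}$, define
$$T=\langle G(Z^\top\bar\eta)(1_{v'}-1_v),Y\rangle_{\rm II},$$
where $1_v$ is the indicator of stratum $v$. Given the first half of the sample,
$$ET=2^{1-d}E\{G(Z^\top\bar\eta)K(Z^\top\bar\theta)\}.$$
By (3) and (A3), with probability at least $1-C/n$ all these statistics satisfy
$$|T-ET|\le C_3\{\|G(Z^\top\bar\eta)\|\rho_*^{1/2}+\rho_*\}.\tag{A17}$$
Select $j$ if one of its statistics exceeds the right side of (A17). If $\theta_j=0$, then every $K$ vanishes and $j$ is not selected.

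If $\theta_j\ne0$, then $\Delta_j$ is the average of $\|K(Z^\top\bar\theta)\|^2$ over the pairs of strata. Some pair thus has $\kappa=\|K(Z^\top\bar\theta)\|\ge\Delta^{1/2}$. Taylor's formula and (A5) give
$$\|K(Z^\top\bar\eta)-K(Z^\top\bar\theta)\|\le C\Bigl(\sum_{i=1}^{\beta_0}t_1^i\kappa^{1-i/\beta}+t_1^\beta+n^{-1}\Bigr)\le\kappa/8$$
for large $M$, because $t_1\kappa^{-1/\beta}\le CM^{-1/(2\beta)}$. Some $G$ in the net then satisfies $\|G(Z^\top\bar\eta)-K(Z^\top\bar\theta)\|\le\kappa/4$. For this $G$, we have $ET\ge2^{-d}\kappa^2$, while the right side of (A17) is at most $CM^{-1/2}\kappa^2$. Hence $j$ is selected. $\square$

## REFERENCES

ALQUIER, P. & BIAU, G. (2013). Sparse single-index model. *J. Mach. Learn. Res.* **14**, 243–80.

BAKRY, D., GENTIL, I. & LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Cham: Springer.

BARDET, J.-B., GOZLAN, N., MALRIEU, F. & ZITT, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli* **24**, 333–53.

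BOUCHERON, S., LUGOSI, G. & MASSART, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

CANDÈS, E., FAN, Y., JANSON, L. & LV, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Statist. Soc.* B **80**, 551–77.

CHEN, S., WU, B., LU, M., YANG, Z. & WANG, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

COMMINGES, L. & DALALYAN, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* **40**, 2667–96.

GOLDENSHLUGER, A., JUDITSKY, A. & NEMIROVSKI, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.* **9**, 1645–712.

HÄRDLE, W., HALL, P. & ICHIMURA, H. (1993). Optimal smoothing in single-index models. *Ann. Statist.* **21**, 157–78.

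HÄRDLE, W. & STOKER, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *J. Am. Statist. Assoc.* **84**, 986–95.

HIRSHBERG, D. A. & WAGER, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49**, 3206–27.

KONG, E. & XIA, Y. (2007). Variable selection for the single-index model. *Biometrika* **94**, 217–29.

LUNDBORG, A. R., KIM, I., SHAH, R. D. & SAMWORTH, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* **52**, 2851–78.

NAIK, P. A. & TSAI, C.-L. (2001). Single-index model selections. *Biometrika* **88**, 821–32.

NDAOUD, M. & TSYBAKOV, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Info. Theory* **66**, 2517–32.

NEYKOV, M., LIN, Q. & LIU, J. S. (2016). Signed support recovery for single index models in high-dimensions. *Ann. Math. Sci. Appl.* **1**, 379–426.

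NEYKOV, M., LIU, J. S. & CAI, T. (2016). $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *J. Mach. Learn. Res.* **17**(87), 1–37.

RADCHENKO, P. (2015). High dimensional single index models. *J. Mult. Anal.* **139**, 266–82.

SCARLETT, J. & CEVHER, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Info. Theory* **63**, 593–620.

SONG, M. J., ZADIK, I. & BRUNA, J. (2021). On the cryptographic hardness of learning single periodic neurons. *Adv. Neural Info. Proces. Syst.* **34**.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

VAN DER VAART, A. W. & WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

WAINWRIGHT, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Info. Theory* **55**, 5728–41.

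WILLIAMSON, B. D., GILBERT, P. B., CARONE, M. & SIMON, N. (2021). Nonparametric variable importance assessment using machine learning techniques. *Biometrics* **77**, 9–22.

XIA, Y., TONG, H., LI, W. K. & ZHU, L. (2002). An adaptive estimation of dimension reduction space (with Discussion). *J. R. Statist. Soc.* B **64**, 363–410.
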